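# Sharp truncation conditions for the general viscosity iterative method with inconsistent convex constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** The viscosity method of Zhang and Wang uses the first $n$ members of a sequence of mappings at step $n$, and it requires a common fixed point. We consider projections onto closed convex subsets of a bounded set in Hilbert space, with no common point assumed. We determine how many projections each step must use to guarantee convergence to the selected least-squares solution. The necessary and sufficient condition on the omitted weight takes three forms: a weak $\ell^2$ bound in the plane, an $\ell^2$ condition in every higher finite dimension, and a multiscale energy condition in infinite dimension. In the last case, necessity is proved for weights whose consecutive tails have bounded ratio. We also give an application to variational inequalities and an example that separates the three conditions.

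*Keywords:* Viscosity iterative method, metric projection, inconsistent feasibility problem, lower bound, variational inequality.

*2020 MSC:* 47H09, 47J25, 90C25.

## 1. Introduction

In what follows, $H$ is a real Hilbert space and $C\subset H$ is nonempty, bounded, closed and convex. Let $C_1,C_2,\ldots$ be nonempty closed convex subsets of $C$ with metric projections $P_i$, and let $w_i>0$ satisfy $\sum_iw_i=1$. Put

$$\Phi(x)=\frac12\sum_{i=1}^\infty w_i\,d(x,C_i)^2,\qquad T=I-\nabla\Phi=\sum_{i=1}^\infty w_iP_i,\qquad \Omega=Fix(T).$$

The points of $\Omega$ minimize $\Phi$ and are called least-squares solutions. If $\bigcap_iC_i\neq\emptyset$, the problem is called consistent, and then $\Omega=\bigcap_iC_i$.

Moudafi [14] introduced viscosity approximation for nonexpansive mappings. Maingé [13] and Aoyama and Kohsaka [1] extended it to quasi-nonexpansive mappings. Zhang and Wang [17] then studied the process

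$$x_{n+1}=\alpha_nf_n(x_n)+\sum_{i=1}^n(\alpha_{i-1}-\alpha_i)\big((1-\lambda_n)x_n+\lambda_nS_ix_n\big),\tag{1.1}$$

where $\alpha_0=1$, $\alpha_n$ decreases strictly to $0$, and $\sum\alpha_n=\infty$. Under suitable conditions on $f_n$ and $\lambda_n$, they proved strong convergence when the $S_i$ are quasi-nonexpansive, have a common fixed point, and each $I-S_i$ is demiclosed at $0$.

Other results for countable families also assume consistency. Censor and Nisenbaum [5] use infinite averages and He and Guo [9] use normalized partial sums. For $W$-mappings, Sulaver [15] recently showed that step $n$ may use any number $m_n\to\infty$ of the mappings.

For finitely many sets, consistency is unnecessary. Combettes [7] proved that, when one set is bounded, an anchored simultaneous projection method converges strongly to a least-squares solution (see also the survey [6]).

This leads us to ask how far (1.1) can be improved in both respects at once, with no common point and with a different number of mappings per step. We consider

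$$x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)x_n+\lambda_n\sum_{i=1}^{m_n}w_i(P_ix_n-x_n),\tag{1.2}$$

where $f$ is a contraction. For $w_i=\alpha_{i-1}-\alpha_i$ and $m_n=n$, this is (1.1) with $S_i=P_i$ and $f_n=f$. The weight omitted at step $n$ is $t_n=\sum_{i>m_n}w_i$. If the omitted terms are treated as errors, the usual perturbation argument gives convergence when $t_n=o(\alpha_n)$ or $\sum t_n<\infty$ (compare [12] and [15, Proposition 4.6]).

We find the exact conditions on $t_n$, assuming for necessity in infinite dimension that consecutive tails of $\{w_i\}$ have bounded ratio. For the weights of (1.1) and $\alpha_n\asymp n^{-a}$, $0<a\le1$, they read

$$\liminf\frac{m_n}{\sqrt n}>0\ \text{ in }\mathbb R^2,\qquad \frac{m_n}{\sqrt n}\to\infty\ \text{ in }\mathbb R^d\ (d\ge3),\qquad \frac{m_n}{n}\to\infty\ \text{ in }\ell^2.$$

For $\alpha_n\asymp1/(n\log n)$ and weights as above with bounded tail ratios, the critical order of $t_n$ in $\ell^2$ is $1/(n\sqrt{\log n}\,\log\log n)$, which is much larger than $\alpha_n$.

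Several ingredients have predecessors. For finite families, the structure of $\Omega$ was studied by Iusem and De Pierro [11]. Absorbing a normal perturbation by quadratic growth is familiar from penalty methods [2]. Our infinite-dimensional example uses Hundal's idea of rotating a vector by many small projections [10], and a separation of time scales as in Baillon [3]. A three-dimensional obstruction for a different method, under-relaxed cyclic projections, appears in [8].

## 2. Preliminaries

We always assume the following conditions on the parameters:

- $\alpha_n\in(0,1)$, $\alpha_n\to0$ and $\sum\alpha_n=\infty$;
- $\{m_n\}$ is a nondecreasing sequence of positive integers with $m_n\to\infty$;
- $0<\underline\lambda\le\lambda_n\le1$ and $\alpha_n+\lambda_n(1-t_n)\le1$.

The last inequality says that (1.2) is a convex combination. We write $r_m=\sum_{i>m}w_i$, so that $t_n=r_{m_n}$, and $a^+=\max\{a,0\}$. The notation $a_n\asymp b_n$ means that $a_n/b_n$ eventually lies between two positive constants.

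**Lemma 2.1** ([4]). *The following statements hold.*

(i) *If $Q$ is nonempty, closed and convex, then $\langle x-P_Qx,y-P_Qx\rangle\le0$ for $y\in Q$. The mappings $P_Q$ and $I-P_Q=\nabla\frac12d(\cdot,Q)^2$ are firmly nonexpansive.*

(ii) *If $\Psi:H\to\mathbb R$ is convex with $1$-Lipschitz gradient, then $\Psi(y)\le\Psi(x)+\langle\nabla\Psi(x),y-x\rangle+\frac12\|y-x\|^2$, and $I-\lambda\nabla\Psi$ is nonexpansive for $0\le\lambda\le1$.*

(iii) *If $S:C\to C$ is nonexpansive, then $Fix(S)$ is nonempty, closed and convex. If $y_n\in C$ and $y_n-Sy_n\to0$, then every weak cluster point of $\{y_n\}$ lies in $Fix(S)$.*

Let $f:C\to C$ be a $\theta$-contraction, $0\le\theta<1$, and let $\omega$ be the unique fixed point of $P_\Omega\circ f$. Set $D=\operatorname{diam}C$ and

$$d_i=P_i\omega-\omega,\qquad G_ix=x-P_ix+d_i,\qquad g_i(x)=\langle G_ix,x-\omega\rangle,$$

$$B_i(x)=\tfrac12d(x,C_i)^2-\tfrac12\|d_i\|^2+\langle d_i,x-\omega\rangle.$$

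Then $\sum w_id_i=0$ and $\sum w_iG_i=I-T$.

**Lemma 2.2.** *We have $0\le B_i\le g_i$ and $\|G_ix\|^2\le g_i(x)$ on $H$. Moreover,*

$$\langle d_i,x-\omega\rangle^2\le2D^2g_i(x),\qquad x\in C.\tag{2.1}$$

*In particular, every $d_i$ is orthogonal to $\Omega-\omega$.*

*Proof.* The function $B_i$ is convex, its gradient $G_i$ is firmly nonexpansive, and both vanish at $\omega$. This gives the first assertions.

Let $\delta=\|d_i\|>0$ and $s=\langle d_i,x-\omega\rangle/\delta$. Lemma 2.1(i) gives $d(x,C_i)\ge(\delta-s)^+$, so $B_i(x)\ge\frac12\min\{s^2,\delta|s|\}$. Since $\delta,|s|\le D$, (2.1) follows. Finally, $\sum w_ig_i(x)=0$ for $x\in\Omega$. □

A *window* is an interval of positive integers $J=[p,q]$ with $\sum_{n\in J}\alpha_n\le1$. Its cardinality is $|J|$. A limit as $J\to\infty$ is taken as $p\to\infty$, uniformly in $q$. A *late* window is one with $p$ sufficiently large. Only finitely many windows start before a given index.

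For a window $J$, put $\tau_\nu=t_{p+\nu-1}$ for $1\le\nu\le|J|$, and $\tau_\nu=0$ for $\nu>|J|$. Define

$$b_l=\sum_{\nu=1}^{2^l}\min\{\tau_\nu,2^{-l}\},\qquad E(J)=\sum_{l=0}^\infty b_l^2.$$

Since $\tau_\nu$ is nonincreasing,

$$\min\{1,2^l\tau_{2^l}\}\le b_l\le2^{-l}|J|.\tag{2.2}$$

If $\nu\tau_\nu\le\varepsilon\le1$ for all $\nu$, then also

$$b_l\le\int_0^{2^l}\min\{\varepsilon/s,2^{-l}\}\,ds=\varepsilon\big(1+\log(1/\varepsilon)\big).\tag{2.3}$$

## 3. Main results

We call the parameters $(w_i,m_n,\alpha_n,\lambda_n)$ *admissible for $H$* if (1.2) converges strongly to $\omega$ for all $C$, $\{C_i\}$ and $f$ as above and all $x_1\in C$.

**Theorem 3.1.** *Let the parameters satisfy the conditions of Section 2.*

(i) *If $\dim H=1$, they are admissible.*

(ii) *If $\dim H=2$, they are admissible if and only if*

$$\sup_{J=[p,q]}|J|\,t_q^2<\infty,\tag{3.1}$$

*where the supremum is over all windows.*

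(iii) *If $3\le\dim H<\infty$, they are admissible if and only if*

$$\lim_{J\to\infty}\sum_{n\in J}t_n^2=0.\tag{3.2}$$

(iv) *If $\dim H=\infty$, they are admissible whenever*

$$\lim_{J\to\infty}E(J)=0.\tag{3.3}$$

*If $\sup_mr_{m-1}/r_m<\infty$, then (3.3) is also necessary.*

*All the necessity statements hold already for $f=0$ and $x_1=0$.*

The proof is divided into lemmas, with sufficiency treated first. The letters $K$ and $c$ denote positive constants that may change from line to line and do not depend on $n$ or $J$. Set

$$h_n=x_n-\omega,\qquad v_n=\sum_{i\le m_n}w_iG_ix_n,\qquad\gamma_n=\langle v_n,h_n\rangle,\qquad e_n=\sum_{i>m_n}w_id_i.$$

Then $\|v_n\|^2\le\gamma_n$, $\|e_n\|\le Dt_n$, and

$$x_{n+1}=x_n+\alpha_n(f(x_n)-x_n)-\lambda_n(v_n+e_n).\tag{3.4}$$

**Lemma 3.2.** *Suppose that, as $J\to\infty$,*

$$\sum_{n\in J}\big(|\langle e_n,h_n\rangle|+\|e_n\|^2\big)=o(1)\Big(1+\sum_{n\in J}\gamma_n\Big).\tag{3.5}$$

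*Then $x_n\to\omega$. In particular, (3.2) implies admissibility when $\dim H<\infty$.*

*Proof.* Put $s_n=\|h_n\|^2$. We expand (3.4) and use $\|x_{n+1}-x_n\|^2\le\frac32\lambda_n\gamma_n+K(\alpha_n^2+\|e_n\|^2)$. This gives

$$\begin{aligned}s_{n+1}\le{}&s_n-2(1-\theta)\alpha_ns_n+2\alpha_n\langle f(\omega)-\omega,h_n\rangle-\tfrac12\underline\lambda\gamma_n\\&+K\big(\alpha_n^2+|\langle e_n,h_n\rangle|+\|e_n\|^2\big).\end{aligned}$$

Fix $\delta>0$. There is $K_\delta$ such that $\langle f(\omega)-\omega,h_n\rangle\le\delta+K_\delta\gamma_n$ for all large $n$. Otherwise, along a subsequence, the inner product exceeds $\delta$ while $\gamma_n\to0$. Since $\|x_n-Tx_n\|\le\|v_n\|+Dt_n$, this subsequence has a weak cluster point in $\Omega$, contradicting $\omega=P_\Omega f(\omega)$.

Summing over a late window $[p,q]$ and using (3.5) and $\alpha_n\to0$, we obtain

$$s_{q+1}\le s_p-2(1-\theta)\sum_{n=p}^q\alpha_ns_n+3\delta.$$

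Every large $q$ ends a late window with $\sum\alpha_n\ge1/2$. The same inequality on $[n,q]$ gives $s_n\ge s_{q+1}-3\delta$ throughout that window. Hence $(2-\theta)s_{q+1}\le s_p+6\delta$, and $(1-\theta)\limsup s_n\le6\delta$. Thus $s_n\to0$.

If $\dim H<\infty$, finitely many $d_i$ span $V=\operatorname{span}\{d_i\}$. By (2.1), $\|P_Vh_n\|^2\le K\gamma_n$ for large $n$. As $e_n\in V$, we get $|\langle e_n,h_n\rangle|\le Kt_n\sqrt{\gamma_n}$. So (3.2) implies (3.5) by the Cauchy–Schwarz inequality. □

The next lemma is the reason why the plane is exceptional.

**Lemma 3.3.** *Let $Q\subset\mathbb R^2$ be compact and convex with $P_Q0=(0,b)$, and let $\delta>0$. There is a set $Z$ of at most two positive numbers with the following property. If $x=(\xi,\eta)$, $\xi\ge\delta$, and the first coordinate $\pi$ of $P_Qx-x$ is positive, then*

$$|\eta|\ge s\quad\text{and}\quad\pi\le s|\eta|/\delta\qquad\text{for some }s\in Z.$$

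*Proof.* Write $P_Qx=(\xi',\eta')$, so that $\xi'>\delta$. By Lemma 2.1(i),

$$\pi(\xi'-y_1)\le(\eta-\eta')(\eta'-y_2),\qquad(y_1,y_2)\in Q.\tag{3.6}$$

At $(0,b)$ this gives $0<\pi\xi'\le(\eta-\eta')(\eta'-b)$. Suppose that $\eta>\eta'>b$. Then $b\ge0$, because $P_Q0=(0,b)$ implies $b(\eta'-b)\ge0$.

Let $s=\max\{y-b:(\delta,y)\in Q\}$, which does not depend on $x$. Since $Q$ contains the segment from $(0,b)$ to $(\xi',\eta')$,

$$s\ge\frac{\delta(\eta'-b)}{\xi'}\ge\frac{\delta\pi}{\eta-\eta'}\ge\frac{\delta\pi}{\eta}>0.$$

Applying (3.6) at $(\delta,b+s)$ gives $s<\eta'-b<\eta$. The case $\eta<\eta'<b$ is symmetric and supplies the second number. □

**Lemma 3.4.** *The parameters are admissible if $\dim H=1$, or if $\dim H=2$ and (3.1) holds.*

*Proof.* We have $x_{n+1}=x_n-\lambda_n\nabla\Phi(x_n)+o(1)$ and $a_n:=\Phi(x_n)-\Phi(\omega)\le D\|\nabla\Phi(x_n)\|$. Lemma 2.1(ii) gives $a_{n+1}\le a_n-ca_n^2+o(1)$, so $a_n\to0$. By compactness, $d(x_n,\Omega)\to0$, and hence $x_{n+1}-x_n\to0$.

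This settles the case $\Omega=\{\omega\}$. If all $d_i$ vanish, Lemma 3.2 applies. By Lemma 2.2, in the remaining case $H$ is a plane, and we can choose coordinates in which $\omega=0$, $\Omega$ is a horizontal segment, and all $d_i$ are vertical.

Write $x_n=(\xi_n,\eta_n)$, so that $\eta_n\to0$. By symmetry it suffices to prove $\limsup\xi_n\le0$. We may assume that $\Omega$ contains a point with positive first coordinate. Then the first coordinate of $f(0)$ is nonpositive.

Let $\pi_{i,n}$ be the first coordinate of $P_ix_n-x_n$, and put $\pi_n=\sum_{i\le m_n}w_i\pi_{i,n}$. Fix $\delta>0$. For large $n$ with $\xi_n\ge\delta$,

$$\xi_{n+1}\le\xi_n-\tfrac12(1-\theta)\delta\alpha_n+\pi_n^+.\tag{3.7}$$

Let $J'=\{n\in J:\xi_n\ge\delta,\ \pi_n>0\}$. We claim that $\sum_{n\in J'}\pi_n\to0$ as $J\to\infty$.

The function $\Phi_n=\frac12\sum_{i\le m_n}w_id(\cdot,C_i)^2$ has gradient $v_n+e_n$ at $x_n$. By Lemma 2.1(ii),

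$$\Phi_{n+1}(x_{n+1})\le\Phi_n(x_n)-c\|v_n+e_n\|^2+K\alpha_n^2+K(t_n-t_{n+1}).$$

Hence $\sum_{n\in J}\|v_n+e_n\|^2\le K$. For late $J$ and $n\in J'$, (2.1) with one nonzero $d_i$ gives

$$c\eta_n^2\le\gamma_n\le-\pi_n\xi_n+\|v_n\||\eta_n|\le\|v_n\||\eta_n|.$$

Thus $|\eta_n|\le K(\|v_n+e_n\|+t_n)$ on $J'$. By (3.1) and the monotonicity of $t_n$, at most $K/s^2$ indices $n\in J$ have $t_n\ge s$. Therefore at most $K/s^2$ indices $n\in J'$ have $|\eta_n|\ge s$. Integrating this bound, we get

$$\sum_{n\in J',\ |\eta_n|\ge s}|\eta_n|\le K/s,\qquad s>0.$$

Lemma 3.3 now yields $\sum_{n\in J'}\pi_{i,n}^+\le K/\delta$, uniformly in $i$. For each fixed $i$, the same lemma shows that this sum is zero on late windows, because $\eta_n\to0$. Dominated convergence with respect to the weights $w_i$ proves the claim.

A late run of consecutive indices with $\xi_n\ge\delta$ splits into windows, each of which, except possibly the last, has $\sum\alpha_n\ge1/2$. By (3.7) and the claim, $\xi_n$ falls by a fixed positive amount across each full window, and rises by at most $o(1)$ across the last one. So every run is finite. Late runs start at $\xi_n\le\delta+o(1)$, and therefore $\limsup\xi_n\le\delta$. □

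In the next proof and in that of Lemma 3.10, we renumber the steps of the window under discussion as $\nu=1,\ldots,|J|$.

**Lemma 3.5.** *Condition (3.3) implies admissibility in every Hilbert space.*

*Proof.* Let $E=E(J)<1$, $\Gamma=\sum_\nu\gamma_\nu$ and $\bar l=\lfloor\log_2|J|\rfloor$. For $0\le l\le\bar l$, let $Q_l$ consist of the steps with $2^l\le\nu<2^{l+1}$, and put $\varepsilon_l=2^l\tau_{2^l}$. By (2.2), $\varepsilon_l\le b_l<1$. In particular, $\sum_\nu\|e_\nu\|^2\le D^2E$.

For $l<\bar l$, let $\nu_l$ minimize $\gamma_\nu$ over $Q_l$, and set

$$\rho_l=(2^l\gamma_{\nu_l})^{1/2}+\varepsilon_l+\sum_{\nu\in Q_l\cup Q_{l+1}}\alpha_\nu.$$

Then $\sum\rho_l^2\le K(1+\Gamma)$. We first show that

$$\|x_\nu-x_{\nu_l}\|\le K\rho_l,\qquad\nu\in Q_{l+1}.\tag{3.8}$$

Put $\Psi=\sum_{i\le m_{\nu_l}}w_iB_i\ge0$, and define $y_{\nu+1}=y_\nu-\lambda_\nu\nabla\Psi(y_\nu)$ with $y_{\nu_l}=x_{\nu_l}$. By Lemmas 2.1(ii) and 2.2,

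$$\sum_\nu\|y_{\nu+1}-y_\nu\|^2\le2\Psi(x_{\nu_l})\le2\gamma_{\nu_l}.$$

Hence $\|y_\nu-x_{\nu_l}\|^2\le6\cdot2^l\gamma_{\nu_l}$ on $Q_{l+1}$. The sequence $x_\nu$ satisfies the same nonexpansive recursion with errors at most $D(\alpha_\nu+2\tau_{2^l})$. This proves (3.8).

For $1\le l\le\bar l$, let $l^*$ be the least integer with $2^{-l^*}\le\tau_{2^l}$. Then $l^*>l$. If $l-1\le k\le l^*$, then $\tau_{2^l}\le4\min\{\tau_\nu,2^{-k-1}\}$ for $2^{l-1}<\nu\le2^l$. Consequently,

$$\sum_{l:\ l-1\le k\le l^*}\varepsilon_l\le8b_{k+1}.\tag{3.9}$$

Suppose that $l^*<\bar l$ and $\nu\in Q_l$, and put $\nu'=\nu_{l^*}$. Write

$$\langle e_\nu,h_\nu\rangle=\langle e_\nu,x_\nu-x_{\nu'}\rangle+\langle e_\nu-e_{\nu'},h_{\nu'}\rangle+\langle e_{\nu'},h_{\nu'}\rangle.$$

We bound the three terms in absolute value. By (3.8), the first is at most $K\tau_{2^l}\sum_{k=l-1}^{l^*}\rho_k$. The second involves only sets that are in use at step $\nu'$, so by (2.1) it is at most $K(\tau_{2^l}\gamma_{\nu'})^{1/2}\le K\tau_{2^l}\rho_{l^*}$. The third is at most $D^22^{-l^*}\varepsilon_{l^*}\le D^2\tau_{2^l}\rho_{l^*}$.

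By (3.9), these blocks contribute at most $K\sum_k\rho_kb_{k+1}\le K\sqrt{E(1+\Gamma)}$ to $\sum|\langle e_\nu,h_\nu\rangle|$. Every other block has $l=0$ or $l^*\ge\bar l$, and contributes at most $D^2\varepsilon_l$. By (3.9) with $k=\bar l$, their total is at most $D^2(b_0+8b_{\bar l+1})\le K\sqrt E$. Thus (3.5) holds. □

We turn to the lower bounds. In all examples $f=0$, $x_1=0$ and $\sum w_iP_i0=0$, so that $\omega=0$. Two observations will be used repeatedly.

First, to disprove $x_n\to0$ we may use unbounded sets, provided that $D_0=\sup_i\|P_i0\|<\infty$ and the argument concerns only large $n$. Indeed, let $C$ be the closed ball of radius $D_0+1$ about $0$. Intersecting the sets with $C$ does not change the projections of points with $\|x\|\le1$.

Second, if $\xi_{n+1}\ge(1-\alpha_n)\xi_n+a_n$ on a window $J=[p,q]$, then

$$\sum_{n\in J}a_n\le3\max_{p\le n\le q+1}|\xi_n|.\tag{3.10}$$

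**Lemma 3.6.** *If (3.1) fails, there is a family of segments and triangles in $\mathbb R^2$ for which $x_n\not\to\omega$.*

*Proof.* Let $i_1=2$. Given $i_j$, choose a window $J_j=[p_j,q_j]$ with

$$p_j>j,\qquad m_{p_j}\ge i_j,\qquad w_{i_j}|J_j|t_{q_j}^2\ge1.$$

Then choose $i_{j+1}>m_{q_j}$ with $r_{i_{j+1}-1}\le t_{q_j}/2$. Put $\varepsilon_j=\underline\lambda t_{q_j}/2$, and let $C_{i_j}$ be the triangle with vertices $(0,0)$, $(1,0)$, $(1,\varepsilon_j)$. For the other $i\ge2$, let $C_i=[0,1]\times\{-1\}$. Let $C_1=[0,1]\times\{b\}$, where $b>0$ is chosen to make $\sum w_iP_i0=0$.

The projection onto $C_{i_j}$ of a point $(\xi,\eta)\in[0,1]\times[0,\infty)$ has first coordinate

$$\min\Big\{1,\ \xi+\frac{\varepsilon_j(\eta-\varepsilon_j\xi)^+}{1+\varepsilon_j^2}\Big\}\ge\xi.$$

Let $\sigma_n$ be the total weight of the lower segments with index greater than $m_n$. Since (1.2) is a convex combination, induction shows that $x_n=(\xi_n,\eta_n)$ stays in this half-strip and that $\eta_{n+1}\ge\lambda_n\sigma_n$. As $\sigma_n$ is nonincreasing and $\sigma_{q_j}\ge t_{q_j}/2$, we have $\eta_n\ge\varepsilon_j$ on $J_j$.

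If $x_n\to0$, then for large $j$ and $n\in J_j$,

$$\xi_{n+1}\ge(1-\alpha_n)\xi_n+\underline\lambda w_{i_j}\varepsilon_j^2/4.$$

The last terms sum to at least $\underline\lambda^3/16$ over $J_j$, contradicting (3.10). □

**Lemma 3.7.** *There is a family in $\mathbb R^3$, depending only on the weights, for which $x_n\to\omega$ implies (3.2).*

*Proof.* Use coordinates $(\xi,\eta,\zeta)$. Let $C_1=\{\eta=r_3/w_1\}$, $C_2=\{\zeta=-w_3/w_2\}$, and $C_i=\{\eta=-1\}$ for $i\ge4$. Let $C_3$ be the closure of the convex set

$$\Big\{\xi>-1,\ \ \zeta\ge1+\frac{\eta^2}{2(1+\xi)}\Big\}.$$

Then $P_30=(0,0,1)$ and $\sum w_iP_i0=0$. For $x=(\xi,\eta,\zeta)$ near $0$, the point $P_3x=(\xi',\eta',\zeta')$ satisfies

$$P_3x-x=(\zeta'-\zeta)\Big(\frac{\eta'^2}{2(1+\xi')^2},\ -\frac{\eta'}{1+\xi'},\ 1\Big).$$

Hence, as $x\to0$, we have $\eta'=(\frac12+o(1))\eta$ and $\xi'-\xi=(\frac18+o(1))\eta^2$. If $x_n\to0$, then for large $n$,

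$$\xi_{n+1}\ge(1-\alpha_n)\xi_n+\underline\lambda\eta_n^2/9,\qquad\eta_{n+1}=\lambda_nt_n+O(|\eta_n|).$$

The first relation and (3.10) give $\sum_{n\in J}\eta_n^2\to0$. The second then gives (3.2). □

The infinite-dimensional example is a chain of planar stages. In each stage the imbalance caused by the omitted sets lengthens the iterate. Half-planes of geometrically decreasing weights then turn it, with little loss, into a direction on which the stage no longer acts.

**Lemma 3.8.** *Let $u,z$ be orthonormal, $M\ge72$ an integer, $0<\varphi\le1/2$ and $\vartheta=\varphi/M$. Put $z_k=\cos(k\vartheta)z-\sin(k\vartheta)u$. Consider finitely many consecutive steps of*

$$y_{n+1}=(1-\alpha_n)y_n-\lambda_n\sum_{k=0}^MW_{k,n}\langle y_n,z_k\rangle^+z_k+\lambda_n\sigma_nz,\tag{3.11}$$

*starting from $\rho(\cos\varphi\,u+\sin\varphi\,z)$ with $0\le\rho\le1$. Assume that*

$$\alpha_n\le\tfrac12,\qquad0\le4W_{k-1,n}\le W_{k,n},\qquad\sum_kW_{k,n}\le\Theta,\qquad0\le\sigma_n\le\Theta,$$

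*and that $\sigma_n=0$ after the first $N_0\ge1$ steps, where $N_0\Theta\le1/8$. Then all $y_n$ lie in the quadrant generated by $u,z$ and have norm at most $2$. The last one has norm at least*

$$\prod_n(1-\alpha_n)\cdot\Big(\rho-\frac{6\varphi^2}M+\frac{\underline\lambda\varphi}4\sum_n\sigma_n\Big).$$

*Proof.* Write $y_n=\xi_nu+\eta_nz$. In the quadrant, $\langle y_n,z_k\rangle^+\le\eta_n$. By induction,

$$\eta_{n+1}\ge(1-\alpha_n-\Theta)\eta_n\ge0,\qquad0\le\xi_{n+1}\le(1-\alpha_n)\xi_n+\Theta\eta_n.$$

Projections onto half-planes through $0$ do not increase the norm. So $\|y_{n+1}\|\le\|y_n\|+\sigma_n$, and $\|y_n\|\le2$.

If $\eta_n\ge\kappa\xi_n$ with $0\le\kappa\le1$, the displayed inequalities give $\eta_{n+1}\ge(1-4\Theta)\kappa\xi_{n+1}$. Hence $\eta_n\ge\frac12\xi_n\tan\varphi$ whenever $\sigma_n>0$. At those steps the polar angle $\psi_n$ of $y_n$ is at least $\varphi/2$, where we set $\psi_n=\varphi$ if $y_n=0$.

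Define

$$a(\beta)=\cos\beta\,u+(\sin\beta-6\vartheta)z,\qquad V(y)=\max_{0\le\beta\le\varphi}\langle a(\beta),y\rangle.$$

At $y_n$ the maximum is attained for $\beta_n=\min\{\psi_n,\varphi\}$. We claim that

$$\sum_kW_{k,n}\langle y_n,z_k\rangle^+\langle a(\beta_n),z_k\rangle\le0.\tag{3.12}$$

This is clear if $\eta_n=0$. Otherwise let $j\le M$ be the largest integer with $j\vartheta<\psi_n$. Put $c_i=W_{j-i,n}\langle y_n,z_{j-i}\rangle$ for $0\le i\le j$, and $c_i=0$ for $i>j$. Since $\beta_n\le(j+1)\vartheta$, we have $\langle a(\beta_n),z_{j-i}\rangle\le(i-2)\vartheta$. Concavity of the sine gives $c_i\le i4^{1-i}c_1$ for $i\ge1$. Now (3.12) follows from $\sum_{i\ge3}(i-2)i4^{1-i}=11/27<1$.

If $\sigma_n>0$, then $\sin\beta_n-6\vartheta\ge\varphi/3-\varphi/12=\varphi/4$. Therefore

$$V(y_{n+1})\ge\langle a(\beta_n),y_{n+1}\rangle\ge(1-\alpha_n)V(y_n)+\underline\lambda\varphi\sigma_n/4.$$

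The initial value of $V$ is at least $\rho-6\varphi^2/M$, and $V(y)\le\|y\|$ on the quadrant. The assertion follows. □

**Lemma 3.9.** *Let $0<b_l\le1/2$ for $l\ge0$, let $b_l\to0$, and put $L_l=\log_2(1/b_l)$. There is a set $\Lambda$ of indices such that:*

(a) *$b_k\le2b_l$ whenever $l\in\Lambda$, $k\ge0$ and $|k-l|\le6L_l$;*

(b) *$|l-l'|>6\max\{L_l,L_{l'}\}$ for distinct $l,l'\in\Lambda$;*

(c) *$\sum_kb_k^2\le K_0\sum_{l\in\Lambda}L_lb_l^2$, where $K_0$ is an absolute constant.*

*Proof.* Call $l$ a peak if it has the property in (a). Go through the peaks in order of nonincreasing $b_l$, and put $l$ into $\Lambda$ unless an index already chosen lies within distance $6L_l$. This gives (a) and (b).

Start from any $k$. Until a peak is reached, we can move by at most $6L_k$ and more than double the value of $b$. One further move of length at most $6L_k$, which does not decrease $b$, reaches some $l\in\Lambda$. Assign $k$ to this $l$. If $2^{-j-1}b_l<b_k\le2^{-j}b_l$, there were at most $j+1$ moves, so $|k-l|\le6(j+1)(L_l+j+1)$. The indices assigned to $l$ thus contribute at most

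$$\sum_{j\ge0}13(j+1)(L_l+j+1)4^{-j}b_l^2\le K_0L_lb_l^2.\qquad\square$$

**Lemma 3.10.** *Let $\dim H=\infty$ and $r_{m-1}\le Rr_m$ for all $m\ge1$. If (3.3) fails, there is a family for which $x_n\not\to\omega$.*

*Proof.* All sets not specified below are equal to $H$.

*Step 1: the case $|J|t_q\not\to0$.* Choose windows $J_j\to\infty$ with $|J_j|t_{q_j}\ge c$, and disjoint finite sets $A_j$ of indices greater than $m_{q_j}$, of total weights $\sigma_j\ge t_{q_j}/2$. Let $\{z^j\}$ be orthonormal and $d=w_1^{-1}\sum_j\sigma_jz^j$. Put

$$C_1=\{x:\langle x,d\rangle=\|d\|^2\},\qquad C_i=\{x:\langle x,z^j\rangle=-1\}\quad(i\in A_j).$$

If $x_n\to0$, then $\langle x_{n+1},z^j\rangle\ge(1-\alpha_n)\langle x_n,z^j\rangle+\underline\lambda\sigma_j/2$ on $J_j$ for large $j$. This contradicts (3.10).

*Step 2: choice of scales.* Assume now that $|J|t_q\to0$. Initial parts of windows are windows, so (2.3) gives $\max_lb_l\to0$ as $J\to\infty$. Below we use freely that all $b_l$ are as small as we wish.

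For some $c_0>0$ there are arbitrarily late windows with $E(J)\ge c_0$. Fix one, and take $\Lambda$ from Lemma 3.9. If $2^lb_l^{-2}>|J|$, then (2.2) gives $|l-\log_2|J||\le2L_l$. By (b), at most one $l\in\Lambda$ has this property, and we discard it. Each term $L_lb_l^2$ is small, so after discarding further indices we have

$$c_1\le\sum_{l\in\Lambda}L_lb_l^2\le2c_1,\qquad2^lb_l^{-2}\le|J|\quad(l\in\Lambda),$$

where $c_1=c_0/(2K_0)$. In particular, $\Lambda$ is finite and $\sum_{l\in\Lambda}b_l^3=o(1)$ as $J\to\infty$.

*Step 3: the sets of one stage.* Fix $l\in\Lambda$ and write $b=b_l$. By (a) and (2.2),

$$\nu\tau_\nu\le4b\qquad\text{for }b2^l/4<\nu\le32\cdot2^l.\tag{3.13}$$

The terms with $\nu\le b2^l/4$ contribute at most $b/4$ to $b_l$. Split the remaining range at $\sqrt b\,2^l/2$. One of the two parts is an interval of integers $[\nu_0,\nu_1]$ with

$$b2^l/4<\nu_0\le\nu_1\le2^l,\qquad\nu_1\le2\nu_0/\sqrt b,\qquad\sum_{\nu=\nu_0}^{\nu_1}\tau_\nu\ge3b/8.$$

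Put $\nu_2=32\nu_1$, $\tau=\tau_{\nu_0}$ and $\kappa=b/(8\nu_1)$. These relations and (3.13) give

$$\tau_{\nu_2}\le\kappa<\tau,\qquad b2^{-l}/3\le\tau\le16\cdot2^{-l},\qquad\tau\nu_2\le256\sqrt b.$$

Let $M$ be the largest integer with $(5R)^{M+1}\le b^{-1/4}$. Then $72\le M\le L_l$ and $M\ge cL_l$. Set $i_{-1}=m_{\nu_0}$. For $0\le k\le M$, let $i_k$ be the largest index with $r_{i_k}\ge5r_{i_{k-1}}$. Then $r_{i_k}\le5Rr_{i_{k-1}}$, and these indices exist because $b^{-1/4}\tau<1$. With $\Theta=r_{i_M}$, we have

$$\Theta\nu_2\le256b^{1/4}\le1/8,\qquad\Theta\le b^{-1}2^{-l}.\tag{3.14}$$

Let $A_k=\{i:i_k<i\le i_{k-1}\}$ and $A^-=\{i>m_{\nu_0}:r_{i-1}>\kappa\}$. These finite groups come into use in the order $A_M,\ldots,A_0,A^-$. The total weight $w(A_k)$ is at least four times that of all later indices.

Set $\varphi=\underline\lambda Mb/200$. For an orthonormal pair $u,z$, to be chosen in Step 4, take $z_k$ as in Lemma 3.8 and define

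$$C_i=\begin{cases}\{x:\langle x,z_k\rangle\le0\},&i\in A_k,\ 1\le k\le M,\\\{x:\langle x,z\rangle=w(A^-)/w(A_0)\},&i\in A_0,\\\{x:\langle x,z\rangle=-1\},&i\in A^-.\end{cases}$$

Then $\|P_i0\|\le1$, and the vectors $w_iP_i0$ of this stage sum to zero.

With these sets alone, (1.2) takes the form (3.11) on the quadrant. Here $W_{k,\nu}$ is the weight in use from $A_k$ for $k\ge1$, and $W_{0,\nu}$ is the weight in use from $A_0\cup A^-$. Also $0\le\sigma_\nu\le w(A^-)$. For $\nu\ge\nu_0$, $\sigma_\nu$ is the weight of the unused part of $A^-$, so $\sigma_\nu\ge\tau_\nu-\kappa$. Hence

$$\sum_{\nu=\nu_0}^{\nu_1}\sigma_\nu\ge b/4,\qquad\sigma_\nu=0\quad(\nu\ge\nu_2).$$

Run this recursion from any step not later than $\nu_0$ through step $N_l=\lfloor2^lb^{-2}\rfloor$, with initial point as in Lemma 3.8. That lemma applies with $N_0=\nu_2$. From step $\nu_2$ on, the $z$-coordinate is multiplied by at most $1-\underline\lambda\tau$ at each step. So the final point $\rho'u+\eta z$ satisfies

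$$0\le\eta\le2e^{-\underline\lambda b(b^{-2}-32)/3}\le b^3.$$

Since $\underline\lambda\varphi b/16-6\varphi^2/M\ge\underline\lambda^2Mb^2/6400$, Lemma 3.8 gives

$$\rho'\ge\prod_\nu(1-\alpha_\nu)\cdot(\rho+c_2L_lb^2)-b^3,\tag{3.15}$$

where $c_2>0$ depends only on $\underline\lambda$ and $R$.

*Step 4: joining the stages.* Every index $i$ of stage $l$ satisfies $b_l^22^{-l}<r_{i-1}\le b_l^{-1}2^{-l}$. If $l'>l$ belongs to $\Lambda$, then (b) gives

$$b_{l'}^{-1}2^{-l'}\le b_l^52^{-l}.$$

So different stages use disjoint sets of indices, and all stages after $l$ together have weight at most $b_l^52^{-l}$. The same inequality shows that the step $\nu_0$ of stage $l'$ comes after $N_l$.

Write $\Lambda=\{l_1<\cdots<l_s\}$, and let $\varphi_j$ be the angle of stage $l_j$. Take orthonormal vectors $u^0,a^1,\ldots,a^s$, spanning a subspace $X$. For stage $l_j$ use the pair

$$u^j=\cos\varphi_j\,u^{j-1}-\sin\varphi_j\,a^j,\qquad z^j=\sin\varphi_j\,u^{j-1}+\cos\varphi_j\,a^j.$$

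Then $u^{j-1}=\cos\varphi_j\,u^j+\sin\varphi_j\,z^j$. Every point $y$ in the quadrant of a later stage satisfies $\langle y,z^j\rangle=0$ and $\langle y,u^j\rangle\ge0$. At such a point the sets of stage $l_j$, once all in use, contribute zero to (1.2).

We define an approximate orbit. Put $\rho_0=0$ and $N_{l_0}=0$. During the steps $N_{l_{j-1}}<\nu\le N_{l_j}$, follow the recursion of stage $l_j$ from $\rho_{j-1}u^{j-1}$. Then delete the $z^j$-coordinate, obtaining $\rho_ju^j$. If $\rho_j>1$, stop and omit the remaining stages.

On a late window $\prod(1-\alpha_\nu)\ge1/4$. By (3.15), the approximate orbit therefore ends at a point of norm at least $c_3-o(1)$, where $c_3=\min\{1,c_1c_2/4\}$.

During stage $l$, the earlier stages cause no error. The later stages cause a total error of at most $3b_l^52^{-l}N_l\le3b_l^3$, because the approximate orbit has norm at most $2$. Deleting the last coordinate costs at most $b_l^3$. Each step of (1.2) is nonexpansive. So any exact orbit in $X$ for the sets of this window, which starts the window at a point $y$, attains a norm of at least

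$$c_3-\|y\|-o(1).\tag{3.16}$$

*Step 5: conclusion.* The construction for one window uses finitely many indices. By (3.14), they exceed any prescribed number when the window is late enough. We can thus repeat it on windows $J_1,J_2,\ldots\to\infty$, with disjoint sets of indices and mutually orthogonal subspaces $X_1,X_2,\ldots$.

The normals of the sets belonging to $J_k$ lie in $X_k$. Hence $P_{X_k}x_n$ is an exact orbit for these sets alone. If $x_n\to0$, then (3.16) gives $\limsup\|x_n\|\ge c_3>0$, a contradiction. □

*Proof of Theorem 3.1.* Part (i) and the sufficiency in (ii) are Lemma 3.4. Sufficiency in (iii) and (iv) follows from Lemmas 3.2 and 3.5. Necessity follows from Lemmas 3.6, 3.7 and 3.10, where for (iii) the example is placed in a three-dimensional subspace. □

*Remark* 3.11. The sufficiency proofs use $f$ only through $\omega=P_\Omega f(\omega)$ and $\|f(x)-f(\omega)\|\le\theta\|x-\omega\|$. They remain valid for mappings $f_n:C\to C$ that are $\theta$-contractions with respect to $\Omega$ and stable on $\Omega$, as in [1, 17]. In the consistent case $e_n=0$, so Lemma 3.2 allows any nondecreasing $m_n\to\infty$. We do not know whether (3.3) is necessary when $r_{m-1}/r_m$ is unbounded.

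For the weights of (1.1), the theorem takes the following form.

**Corollary 3.12.** *Under the conditions of Section 2, let $\alpha_0=1$, let $\alpha_n\asymp n^{-a}$ be strictly decreasing with $0<a\le1$, and let $w_i=\alpha_{i-1}-\alpha_i$. The parameters are admissible if and only if:*

- $\liminf m_n/\sqrt n>0$, *when* $\dim H=2$;
- $m_n/\sqrt n\to\infty$, *when* $3\le\dim H<\infty$;
- $m_n/n\to\infty$, *when* $\dim H=\infty$.

*Proof.* Here $t_n\asymp m_n^{-a}$, and $r_{m-1}/r_m$ is bounded. Every window satisfies $|J|\le Kp^a$, and every large $q$ ends a late window with $|J|\ge cq^a$. So (3.1) means $n^at_n^2=O(1)$, and (3.2) means $n^at_n^2\to0$.

By (2.2) with $l=\lfloor\log_2|J|\rfloor$, condition (3.3) implies $|J|t_q\to0$, that is, $n^at_n\to0$. Conversely, if $n^at_n\to0$, then $\varepsilon=|J|t_p\to0$. Since $b_l\le\min\{2^lt_p,\varepsilon,2^{-l}|J|\}$, we get $E(J)\le2\varepsilon^2+2\varepsilon\to0$. □

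*Remark* 3.13. The corollary covers the three sequences $\{\alpha_n\}$ tested in [17, Section 5]. For these, the choice $m_n=n$ of (1.1) uses far more projections than necessary in finite dimension, and it just fails to be admissible in infinite dimension.

## 4. Application to variational inequality problem

Let $F:H\to H$ be $\eta$-strongly monotone and $L$-Lipschitzian, with $\eta,L>0$. Consider the problem of finding $x^*\in\Omega$ such that

$$\langle F(x^*),x-x^*\rangle\ge0,\qquad\forall x\in\Omega.\tag{4.1}$$

Yamada's hybrid steepest descent method [16] applies to (4.1) if the whole series $T$ can be evaluated. Theorem 3.1 shows where the series may be cut.

**Theorem 4.1.** *Let the sets $C_i$ lie in a common bounded set, let the parameters be as in Section 2, and let $0<\mu<2\eta/L^2$. For $x_1\in H$, define*

$$x_{n+1}=x_n-\mu\alpha_nF(x_n)+\lambda_n\sum_{i=1}^{m_n}w_i(P_ix_n-x_n).$$

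*Assume (3.1) if $\dim H=2$, (3.2) if $3\le\dim H<\infty$, and (3.3) if $\dim H=\infty$. Then $\{x_n\}$ converges strongly to the unique solution of (4.1). Already for $F=I$ and $\mu=1$, each condition is necessary for convergence for all such families and initial points, provided in the last case that $r_{m-1}/r_m$ is bounded.*

*Proof.* The mapping $f=I-\mu F$ is a contraction with constant $\sqrt{1-2\mu\eta+\mu^2L^2}$. Let $C$ be a closed ball about its fixed point that contains $x_1$ and all $C_i$. Then $f(C)\subset C$, the iteration is (1.2), and $x^*=P_\Omega f(x^*)$ is equivalent to (4.1). For $F=I$ and $\mu=1$ we have $f=0$. Both assertions now follow from Theorem 3.1. □

## 5. Example

For power sequences $\{\alpha_n\}$, conditions (3.1) and (3.2) differ only as $O$ differs from $o$. The following example separates them by a power of $\log n$, and exhibits the iterated logarithm contained in (3.3).

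**Example 5.1.** Let $\alpha_n\asymp1/(n\log n)$ and $w_i=2^{-i}$. Then $t_n=2^{-m_n}$, so each order in Table 1 is attained by a suitable $\{m_n\}$, for any real $\beta$.

Table 1: The values of $\beta$ for which the parameters are admissible.

| Order of $t_n$ | $\dim H=2$ | $3\le\dim H<\infty$ | $\dim H=\infty$ |
|---|---|---|---|
| $n^{-1/2}(\log n)^{-\beta}$ | $\beta\ge0$ | $\beta>1/2$ | none |
| $n^{-1}(\log n)^{-1/2}(\log\log n)^{-\beta}$ | all | all | $\beta>1$ |

To verify the table, note that late windows satisfy $q\le p^K$, and that $[p,\lfloor p^{1+c}\rfloor]$ is a window for some $c>0$ and all large $p$. We call the latter windows long.

In the first row, $|J|t_q^2=O((\log p)^{-2\beta})$ and $\sum_{n\in J}t_n^2=O((\log p)^{1-2\beta})$. Both orders are attained on long windows. There also $|J|t_q\to\infty$, so (3.3) fails by (2.2).

In the second row, $\sum t_n^2<\infty$, which gives (3.1) and (3.2). Put $\varepsilon=(\log p)^{-1/2}(\log\log p)^{-\beta}$, so that $\tau_\nu\asymp\varepsilon/(p+\nu)$ for $\nu\le|J|$. Using (2.3) for $l\le2\log_2q$ and (2.2) for larger $l$, we obtain

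$$E(J)\le K\varepsilon^2\log^2(1/\varepsilon)\log p+o(1)\le K(\log\log p)^{2-2\beta}+o(1).$$

On a long window, at least $c\log p$ integers $l$ satisfy $p/\varepsilon\le2^l\le|J|$. For each of them,

$$b_l\ge c\sum_{\varepsilon2^l\le\nu\le2^l}\frac{\varepsilon}{\nu}\ge c\,\varepsilon\log(1/\varepsilon).$$

Hence $E(J)\ge c(\log\log p)^{2-2\beta}$ on long windows, and (3.3) holds exactly when $\beta>1$.

In every case of Table 1 we have $t_n/\alpha_n\to\infty$ and $\sum t_n=\infty$. So none of these convergence statements is covered by the error conditions recalled in the introduction.
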